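# Linear regression with random projections under every distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider least-squares regression of a Hölder function of order $s\le1$ on a separable Banach space $Z$, using random features drawn without knowledge of the input distribution. We ask whether such features can be, for each distribution separately, as good as features designed for it. We show that they can, up to logarithmic factors, if and only if $Z$ is isomorphic to a subspace of $L_q$ for some $0<q\le2$.

In that case one estimator attains, under every distribution, every polynomial rate available to an estimator that knows the distribution. No regularity of the distribution is assumed, and for Euclidean inputs no constant depends on the ambient dimension. In every other Banach space, such as $C[0,1]$ or $L_p$ with $2<p<\infty$, no choice of features guarantees any rate of approximation, even for distributions whose minimax rate is nearly parametric.

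In Hilbert space with $s<1$, the features can be independent fractional Brownian motions. For $P\gtrsim n\log n$, the squared error of $P$ of them is within a factor $O\big((1+\log n/\log(P/n))^s\big)$ of the optimal $n$-point quantisation cost. No random space of the same dimension does better.

## 1. Problem setting

We observe $N$ independent copies $(x_k,y_k)$ of a pair $(x,y)$ with $|y|\le1$. The input $x$ has law $\mu$ on a separable metric space $(\mathcal X,\rho)$ with $\rho\le1$. The target $f^*(x)=\mathbb E[y\mid x]$ lies in the class $\mathcal F$ of $1$-Lipschitz functions $\mathcal X\to[-1,1]$. Our main case is that of bounded Hölder functions on a separable Banach space:
$$\mathcal X=Z,\qquad \rho(x,x')=\min(1,\|x-x'\|)^s,\qquad 0<s\le1.\tag{1}$$

Write $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$. Let $R_N(\mu)=\inf_{\hat f}\sup\mathbb E\|\hat f-f^*\|_\mu^2$ be the minimax risk over this model when $\mu$ is known. We call an exponent $\gamma>0$ *attainable for $\mu$* if $R_N(\mu)=O(N^{-2\gamma/(2\gamma+1)})$.

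A *random space of dimension $P$* is the span $\mathcal G$ of at most $P$ jointly measurable random functions, with arbitrary joint law. Its approximation error is
$$\mathcal A(\mathcal G,\mu)=\sup_{f\in\mathcal F}\ \mathbb E\inf_{g\in\mathcal G}\|f-g\|_\mu^2 .$$
This is the criterion behind the probabilistic dimension complexity of Kamath et al. (2020).

Maillard and Munos (2012) run least squares on the span of independent Gaussian processes. They obtain a risk of order $N^{-1/2}\log N$ on the kernel space under every law, and they argue that randomisation makes the features adapt to $\mu$. Their bound on Sobolev classes is the same for all laws, however, so it does not show that an easy law is exploited. We determine when adaptation holds in this stronger sense. The notation $\tilde O$ hides powers of logarithms.

**Theorem 1** *Consider the setting (1).*

*(a) Suppose that $Z$ is isomorphic to a subspace of some $L_q$, $0<q\le2$. There are random spaces $\mathcal G_P$ of dimension $P+1$, and a least-squares estimator $\hat g$ on random features, none depending on $\mu$, such that for every law $\mu$ and every $\gamma$ attainable for $\mu$,*
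$$\mathcal A(\mathcal G_P,\mu)=\tilde O(P^{-2\gamma}),\qquad \sup_{f^*\in\mathcal F}\mathbb E\|\hat g-f^*\|_\mu^2=\tilde O\big(N^{-2\gamma/(2\gamma+1)}\big).$$

*(b) Suppose that it is not. For any random spaces $\mathcal G_P$ of dimension $P+1$ and any positive sequence $\varepsilon_P\to0$, there is a law $\mu$ for which every $\gamma$ is attainable and yet $\mathcal A(\mathcal G_P,\mu)\ne O(\varepsilon_P)$.*

Adaptation to intrinsic dimension is known for methods built around the data. These include nearest neighbours under doubling conditions (Kpotufe, 2011), Gaussian process regression on manifolds (Yang and Dunson, 2016), and Gaussian kernel machines on sets of small box dimension (Hamm and Steinwart, 2021). The last two bounds depend on the ambient dimension.

For random features, optimal rates are known under spectral and source conditions linking the kernel, the law and the target (Rudi and Rosasco, 2017; Wang, 2026). The smallest feature counts in this theory use a sampling rule that depends on $\mu$ (Bach, 2017). Dutta and Dutta (2026) approximate kernel values on manifolds. To our knowledge, neither a dimension-free guarantee for every law nor an obstruction of type (b) was known.

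The condition on $Z$ is the one that Andoni, Krauthgamer and Razenshteyn (2018) found for sketching distances with boundedly many bits. We use their theorem for (b). It does not apply directly, since our features are unrestricted real functions and their coefficients are chosen after $\mu$ is revealed.

Below, $C$ and $c$ denote positive absolute constants that may change from line to line.

## 2. Preliminary theory

### 2.1 Hilbertian metrics

**Definition 2** *Let $H>0$ and $D\ge1$. The metric $\rho$ is $(H,D)$-Hilbertian if some map $\iota$ from $\mathcal X$ into a Hilbert space satisfies*
$$\rho(x,x')\le|\iota(x)-\iota(x')|^H\le D\rho(x,x').$$

**Example 1:** In the setting (1), let $T:Z\to L_q$ be linear with $\|x\|\le\|Tx\|_q\le D_0\|x\|$, where $0<q\le2$. The function $\exp(-\|Tx\|_q^q)$ is positive definite (Schoenberg, 1938). So there is a map $\iota$ with
$$|\iota(x)-\iota(x')|^2=2-2\exp(-\|T(x-x')\|_q^q).$$
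Since $\min(1,u)\le2-2e^{-u}\le2\min(1,u)$, the metric is Hilbertian with $H=2s/q$ and $D=2^{H/2}D_0^s$. For a Hilbert space, $H=s$ and $D\le\sqrt2$.

### 2.2 Quantisation and the best rate for a given law

The $n$-point quantisation cost of $\mu$ is
$$Q_n^2=Q_n(\mu)^2=\inf_{|S|\le n}\int\rho(x,S)^2\,d\mu(x).$$
It tends to $0$ by separability. It determines the attainable exponents with no assumption on $\mu$, as we prove in Appendix B.

**Proposition 3** *For any $\mu$ and $\gamma>0$, the following are equivalent:*

1. *$\gamma$ is attainable for $\mu$;*
2. *$Q_n=O(n^{-\gamma})$;*
3. *there are spaces $\mathcal V_n$ of dimension $n$, possibly random and depending on $\mu$, with $\mathcal A(\mathcal V_n,\mu)=O(n^{-2\gamma})$.*

### 2.3 A Gaussian partition of unity

We need a substitute for wavelets whose constants do not depend on the dimension. We build it from the Brown–Resnick process (Kabluchko et al., 2009). It is a smooth relative of the hash functions of Andoni and Indyk (2006), and we use it in the spirit of the extension method of Lee and Naor (2005).

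Let $u_1>u_2>\cdots$ be a Poisson process on $\mathbb R$ with intensity $e^{-u}du$. Let $\xi_1,\xi_2,\ldots$ be independent isonormal processes on a separable Hilbert space. Define
$$G_k(x)=u_k+\xi_k(x)-|x|^2/2,\qquad A_t(x)=\{k:\ G_k(x)>\max_lG_l(x)-t\}.$$
Set $w_k(x)=(G_k(x)-\theta(x))_+$, with $\theta(x)$ chosen so that $\sum_kw_k(x)=1$. Then $w(x)$ is a probability vector supported in $A_1(x)$.

**Lemma 4** *Let $d=|x-y|$ and $t\ge2$. The law of the unordered family $\{(G_k(x),G_k(y))\}_k$ depends only on $d$, and $\mathbb E|A_t(x)|^2\le2e^{2t}$. Moreover:*

- *(a) $\mathbb E|w(x)-w(y)|^2\le C\min(1,d^2)$;*
- *(b) $\mathbb P(A_1(x)\not\subset A_t(y))\le Cd^2/t$;*
- *(c) $\mathbb P(A_t(x)\not\subset A_t(y))\le5e^td^{2/3}$;*
- *(d) $\mathbb P(A_t(x)\cap A_t(y)\ne\emptyset)\le2e^{t-d^2/8}$.*

**Proof** Put $\Delta_k=G_k(y)-G_k(x)$. Changing variable from $u$ to $u+\xi(x)-|x|^2/2$ in the intensity tilts the law of $\xi$ by $e^{\xi(x)-|x|^2/2}$. Hence $\{G_k(x)\}$ is Poisson with intensity $e^{-u}du$, and the $\Delta_k$ are independent marks with the law of $\Delta\sim\mathcal N(-d^2/2,d^2)$.

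The numbers $e^{-G_k(x)}$ form a unit Poisson process, so $|A_v(x)|$ is geometric with mean $e^v$ for every $v>0$. This gives the first two claims. It also gives, for $F\ge0$,
$$\mathbb E\sum_{k\in A_v(x)}F(\Delta_k)=\mathbb E\sum_{k\in A_v(y)}F(-\Delta_k)=e^v\,\mathbb EF(\Delta).\tag{2}$$

(a) On the finite set $I=A_1(x)\cup A_1(y)$, the vectors $w(x),w(y)$ are the Euclidean projections of $G(x),G(y)$ onto the simplex. So $|w(x)-w(y)|^2\le\min(2,\sum_{k\in I}\Delta_k^2)$. By (2), the sum has mean at most $2e(d^2+d^4/4)$.

(b) If $|\Delta_k|\le t/4$ on $I$, then $A_1(x)\subset A_{1+t/2}(y)\subset A_t(y)$. Markov's inequality gives the claim for $d^2\le t$, and it is trivial otherwise.

(c) We may assume $0<d<1$. Put $\epsilon=d^{2/3}$. The inclusion holds if $A_t(x)=A_{t-2\epsilon}(x)$ and $|\Delta_k|\le\epsilon$ on $A_t(x)\cup A_t(y)$. These conditions fail with probabilities at most $2\epsilon e^t$ and $\frac52e^td^2/\epsilon^2$.

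(d) A common index has $\Delta_k\ge0$ or $-\Delta_k\ge0$. Apply (2) and $\mathbb P(\Delta\ge0)\le e^{-d^2/8}$. ∎

## 3. Regression with random subspaces

In this section $\rho$ is $(H,D)$-Hilbertian. We construct the random spaces, bound their approximation error, and then bound the risk of least squares.

### 3.1 Construction of random subspaces

Following Maillard and Munos, we start from a bounded map $\phi:\mathcal X\to\ell_2$ of initial features. With independent standard Gaussian coefficients $A_{p,i}$, we set
$$\psi_p(x)=\sum_iA_{p,i}\phi_i(x),\qquad\mathcal G_P=\operatorname{span}(1,\psi_1,\ldots,\psi_P).$$
The series converges almost surely at each $x$, and we set it to $0$ where it diverges. We use two choices of $\phi$.

**Brownian features ($H<1$).** By Schoenberg's theorem there is a map $\phi$ with $|\phi(x)-\phi(x')|=|\iota(x)-\iota(x')|^H$. The $\psi_p$ are then independent fractional Brownian motions of index $H$, evaluated at $\iota(x)$.

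**Hashed features of depth $m\ge2$ (any $H$).** Let $K=\lceil3H\rceil$ and $M=100mK$. For $1\le j\le m$, let $\sigma_j(x)\in\{\pm1\}^M$ list the signs of $M$ independent centred Gaussian processes with covariance $\exp(-4^{j/H}|\iota(x)-\iota(x')|^2)$. Let $\sigma_0$ be a constant string. The initial features, shared by all the $\psi_p$, are
$$\phi_{j,\omega,\omega'}(x)=2^{-j}\,\mathbb I\{\sigma_j(x)=\omega,\ \sigma_{j-1}(x)=\omega'\},\qquad1\le j\le m.$$

### 3.2 Approximation error of random projections

For $H<1$, write $c_H=1/(H(1-H))$.

**Theorem 5 (Brownian features)** *Let $H<1$. For every law $\mu$ and all $n\ge1$ and $P\ge4n(1+\log n)$,*
$$\mathcal A(\mathcal G_P,\mu)\le Cc_H^2D^2\Big(1+\frac{\log n}{\log(P/n)}\Big)^HQ_n(\mu)^2.$$

**Theorem 6 (Hashed features)** *For each $H>0$ there is $a=a(H)$ such that, for every law $\mu$ and all $n\le2^m$ and $P\ge nm^a$,*
$$\mathcal A(\mathcal G_P,\mu)\le CD^2m^aQ_n(\mu)^2+C2^{-m}.$$

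Both proofs first approximate $f$ by a linear form in $\phi$ whose squared norm is close to $n$. They then apply the following lemma, which is the range-finder computation of Halko et al. (2011).

**Lemma 7** *Let $U\subset\ell_2$ have dimension $k\le P-2$, and let $\alpha\in U$. There is a random $\beta\in\mathbb R^P$ such that, for every $x$,*
$$\mathbb E\Big(\langle\alpha,\phi(x)\rangle-\sum_p\beta_p\psi_p(x)\Big)^2=\frac{|\alpha|^2\operatorname{dist}(\phi(x),U)^2}{P-k-1}.$$

**Proof** Let $B$ be the $P\times k$ Gaussian matrix obtained by restricting $(A_{p,i})$ to $U$, and take $\beta=B(B^\top B)^{-1}\alpha$. The component of $\phi(x)$ in $U$ contributes no error. The restriction to $U^\perp$ is independent of $B$, so it contributes $\mathbb E|\beta|^2\operatorname{dist}(\phi(x),U)^2$. Finally, $\mathbb E(B^\top B)^{-1}=I/(P-k-1)$. ∎

The main step for Brownian features is a dimension-free extension result.

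**Proposition 8** *Let $H<1$, let $\phi$ be the Brownian feature map, and let $S=\{c_1,\ldots,c_n\}\subset\mathcal X$. Let $t\ge2$ and $L=t+\log n$. For each $f\in\mathcal F$ there is $\alpha\in\ell_2$ with*
$$|\alpha|^2\le Cc_H\,n\,e^{3t}L^H\log L$$
*such that, for every $x\in\mathcal X$,*
$$|f(x)-f(c_1)-\langle\alpha,\phi(x)-\phi(c_1)\rangle|\le Cc_HD\,(L/t)^{H/2}\rho(x,S).$$

Proposition 8 and Theorem 6 are proved in Appendix A.

**Proof of Theorem 5** Apply Lemma 7 to $\phi-\phi(c_1)$, which is allowed because $\mathcal G_P$ contains the constants. Let $U$ be spanned by $\alpha$ and the vectors $\phi(c_i)-\phi(c_1)$. Then $\dim U\le n$ and $\operatorname{dist}(\phi(x)-\phi(c_1),U)\le D\rho(x,S)$. Integrating in $x$ and optimising over $S$ gives
$$\mathcal A(\mathcal G_P,\mu)\le Cc_H^2D^2(L/t)^H\Big(1+\frac nP\,te^{3t}\log L\Big)Q_n^2.$$
Take $t=2+\frac18\log(P/n)$. The assumption on $P$ gives $\log L\le Ct$, so the last bracket is bounded. ∎

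### 3.3 Regression algorithm

Let $N\ge3$. Draw $\psi_1,\ldots,\psi_N$, using Brownian features if $H<1$ and hashed features of depth $\lceil\log_2N\rceil$ otherwise. For each $P\le N$, compute the Moore–Penrose least-squares fit in $\mathcal G_P$ on the first half of the data, and truncate it to $[-1,1]$. The estimator $\hat g$ is the candidate with the smallest empirical error on the second half.

### 3.4 Excess risk of the random projection estimator

**Theorem 9** *For every law $\mu$ and every $f^*\in\mathcal F$,*
$$\mathbb E\|\hat g-f^*\|_\mu^2\le\kappa_N\inf_{n\ge1}\Big(Q_n(\mu)^2+\frac nN\Big),$$
*where $\kappa_N=Cc_H^2D^2\log N$ if $H<1$, and $\kappa_N=CD^2\lceil\log_2N\rceil^{a(H)}$ otherwise.*

We use the following bound, a variant of the leave-one-out analysis in Mourtada et al. (2021). It is proved in Appendix B.

**Lemma 10** *Truncated least squares on a fixed space $\mathcal V$ of dimension $k$, with $N$ observations, has risk at most $4\inf_{g\in\mathcal V}\|f^*-g\|_\mu^2+8k/(N+1)$.*

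**Proof of Theorem 9** By Theorem 7.1 of Györfi et al. (2002), hold-out selection among $N$ bounded candidates has risk at most twice the smallest risk, plus $C\log N/N$. Given $n$, take the smallest $P$ allowed by Theorem 5 or 6. If $P\le N$, combine that theorem with Lemma 10. If $P>N$, the claimed bound for this $n$ exceeds $4$ when $C$ is large enough, so it holds trivially. ∎

## 4. Application to specific input spaces

### 4.1 Hilbert spaces and $\ell_p$

**Corollary 11** *Let $Z$ be a Hilbert space of any dimension. The bound of Theorem 9 holds with $\kappa_N=Cc_s^2\log N$ if $s<1$. If $s=1$, it holds with $\kappa_N=C\log^3N$ for Brownian features of index $H=1-1/(2\log N)$.*

**Proof** The first claim follows from Example 1. For the second, functions in $\mathcal F$ are $1$-Lipschitz for $\rho^H$, and $\rho^{2H}\le e\rho^2+1/N$. ∎

The factor in Theorem 5 cannot be improved by any other features, Gaussian or not. The following result is proved in Appendix C.

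**Theorem 12** *Let $Z=\ell_p$ with $1\le p\le2$, let $H=2s/p<1$, and let $P\ge4n(1+\log n)$. For every random space $\mathcal G$ of dimension $P+1$ there is a law $\mu$ with $\mathcal A(\mathcal G,\mu)\ge1/400$ and*
$$\mathcal A(\mathcal G,\mu)\ge c\Big(1+\frac{\log n}{\log(P/n)}\Big)^HQ_n(\mu)^2.$$

Thus $n^{1+\Theta(1/r)}$ features are necessary and sufficient to come within a large fixed factor $r^H$ of the $n$-point quantisation cost.

### 4.2 Banach spaces

The obstruction in other spaces is the following, also proved in Appendix C.

**Proposition 13** *Suppose that $Z$ is not isomorphic to a subspace of any $L_q$, $0<q\le2$. For every $P$ and every random space $\mathcal G$ of dimension $P$, there is a finitely supported law $\mu$ with $Q_n(\mu)^2\le2^{-n}$ for all $n\ge2$ and $\mathcal A(\mathcal G,\mu)\ge1/144$.*

This applies to every space without cotype 2. Examples are $c_0$, $C[0,1]$, and $\ell_p$ or $L_p$ for $2<p<\infty$.

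### 4.3 Adaptivity to the law

**Proof of Theorem 1** (a) The metric is Hilbertian by Example 1, and $Q_n=O(n^{-\gamma})$ by Proposition 3. Theorem 6, with $m=2+\lceil(\log_2P)^2\rceil$ and $n=\lfloor P/m^a\rfloor$, gives the first bound. Theorem 9 gives the second.

(b) Choose increasing $P_j$ with $\varepsilon_{P_j}\le4^{-j}$. Let $\mu_j$ be given by Proposition 13 for $\mathcal G_{P_j}$, and set $\mu=\sum_{j\ge1}2^{-j}\mu_j$. Then $\mathcal A(\mathcal G_{P_j},\mu)\ge2^{-j}/144$. Giving $k$ centres to each of $\mu_1,\ldots,\mu_k$ shows that $Q_{k^2}(\mu)^2\le2^{1-k}$ for $k\ge2$. By Proposition 3, every $\gamma$ is attainable. ∎

Theorem 1 compares rates on the polynomial scale, whereas Theorems 5, 6 and 9 are non-asymptotic. The lower bounds concern the $L_2(\mu)$ distance to the span of the features, and their laws put a small mass far from the main clusters. They do not cover nonlinear post-processing such as truncation. We do not treat smoothness $s>1$ or computational cost.

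## References

A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In *FOCS*, 2006.

A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. *SIAM Journal on Computing*, 47, 2018.

F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18, 2017.

S. Dutta and K. Dutta. Low-dimensional embeddings for Gaussian kernels on manifolds. arXiv:2609.15179, 2026.

S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Annals of Statistics*, 49, 2021.

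Z. Kabluchko, M. Schlather, and L. de Haan. Stationary max-stable fields associated to negative definite functions. *Annals of Probability*, 37, 2009.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

S. Kpotufe. $k$-NN regression adapts to local intrinsic dimension. In *NIPS*, 2011.

J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*, 160, 2005.

O.-A. Maillard and R. Munos. Linear regression with random projections. *JMLR*, 13, 2012.

J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy. Distribution-free robust linear regression. *Mathematical Statistics and Learning*, 4, 2021.

R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). *ACM Transactions on Computation Theory*, 6, 2014.

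A. Rudi and L. Rosasco. Generalization properties of learning with random features. In *NIPS*, 2017.

I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the AMS*, 44, 1938.

C. Wang. On the optimality of random features under general conditions: misspecified cases and robust learning. arXiv:2610.18333, 2026.

Y. Yang and D. Dunson. Bayesian manifold regression. *Annals of Statistics*, 44, 2016.

## Appendix A. Approximation error

### A.1 Proof of Proposition 8

Identify $x$ with $\iota(x)$, so that $|f(x)-f(y)|\le|x-y|^H$. Discard any repeated centres.

**An expansion of the Brownian features.** Let $\ell_j=2^{j+V}$ for $j\in\mathbb Z$, with $V$ uniform on $[0,1]$. For each $j$, apply an independent copy of the construction of Section 2.3 to $x/\ell_j$. This gives weights $w^j(x)$ and sets $A_t^j(x)$. Define
$$\Psi(x)=\Big(\ell_j^H\big[w_k^j(x)w_{k'}^{j+1}(x)-w_k^j(c_1)w_{k'}^{j+1}(c_1)\big]\Big)_{j,k,k'},$$
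viewed in the Hilbert space of square-integrable random arrays.

Given $V$, level $j$ contributes $\ell_j^{2H}v(|x-y|/\ell_j)$ to $\|\Psi(x)-\Psi(y)\|^2$. By Lemma 4, $v$ is a fixed function with $v(d)\le C\min(1,d^2)$. Averaging over $V$ gives exactly
$$\|\Psi(x)-\Psi(y)\|^2=\kappa|x-y|^{2H},\qquad\kappa=\int_{\mathbb R}4^{Hu}v(2^{-u})\,du\le Cc_H.$$
So $\phi(x)-\phi(c_1)\mapsto\Psi(x)$ extends to a linear map of norm at most $\sqrt\kappa$. It therefore suffices to find an array $b$ with $\|b\|^2\le Cne^{3t}L^H\log L$ such that $\langle b,\Psi(x)\rangle$ approximates $f(x)-f(c_1)$ as claimed. The estimates below hold conditionally on $V$, uniformly in its value.

**Coefficients.** The *label* $c^j(k)$ is the first centre $c_i$ with $k\in A_t^j(c_i)$, if there is one. At level $j$, a pair $(k,k')$ is *owned* by the first centre $c_i$ with $(k,k')\in A_t^j(c_i)\times A_t^{j+1}(c_i)$, if there is one. Put
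$$a_j(k,k')=f(c^j(k))-f(c^{j+1}(k'))$$
for owned pairs, and $a_j(k,k')=0$ otherwise. Let $b=(\ell_j^{-H}a_j(k,k'))_{j,k,k'}$.

Let $r_j(x)$ be the largest distance from $x$ to a centre $c_i$ with $A_t^j(x)\cap A_t^j(c_i)\ne\emptyset$, or $0$ if there is none. Lemma 4(d) and a union bound give, for $u>0$,
$$\mathbb P(r_j(x)\ge u\ell_j)\le2e^{L-u^2/8},\qquad\text{hence}\qquad\mathbb E(r_j(x)/\ell_j)^8\le CL^4.\tag{3}$$

**Norm of the coefficients.** Pairs owned by $c_1$ have coefficient $0$. Fix $i\ge2$, and let $c'$ be the nearest earlier centre, at distance $\delta_i$ from $c_i$. Let $E_{ij}$ be the event that $c_i$ owns a pair with nonzero coefficient at level $j$. This event has two consequences.

- The pair does not lie in $A_t^j(c')\times A_t^{j+1}(c')$. By Lemma 4(c), $\mathbb P(E_{ij})\le10e^t(\delta_i/\ell_j)^{2/3}$.
- One of its two labels precedes $c_i$, so $\max(r_j(c_i),r_{j+1}(c_i))\ge\delta_i$. By (3), $\mathbb P(E_{ij})\le4\exp(L-\delta_i^2/(32\ell_j^2))$.

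Use the first bound when $\ell_j>\delta_i$ and the second when $\ell_j<\delta_i/(8\sqrt L)$. Only $O(\log L)$ levels remain, so
$$\sum_j\mathbb P(E_{ij})^{1/4}\le C(e^{t/4}+\log L).$$

At level $j$, the centre $c_i$ owns at most $|A_t^j(c_i)|\,|A_t^{j+1}(c_i)|$ pairs. Each has coefficient at most $r_j(c_i)^H+r_{j+1}(c_i)^H$ in absolute value. Hölder's inequality with exponents $2,4,4$ bounds their contribution to $\|b\|^2$ by $Ce^{2t}L^H\mathbb P(E_{ij})^{1/4}$. Summing over $i$ and $j$ gives the required bound on $\|b\|^2$.

**Error at a point.** Fix $x$, let $c^*$ be a nearest centre, and put $d=|x-c^*|$. Given all the weights, draw independent indices $k_j\sim w^j(x)$. The coefficients vanish on pairs that have positive weight at $c_1$, so
$$\langle b,\Psi(x)\rangle=\sum_j\mathbb E\,a_j(k_j,k_{j+1}).$$

Let $e_j=f(c^j(k_j))-f(x)$ if $k_j$ has a label, and $e_j=0$ otherwise. Then $|e_j|\le r_j(x)^H$, so $\mathbb Ee_j\to0$ as $j\to-\infty$. As $j\to\infty$, the label is $c_1$ with probability tending to $1$, by Lemma 4(b). Since $|e_j|\le2$, we get $\mathbb Ee_j\to f(c_1)-f(x)$. Hence
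$$\sum_j(\mathbb Ee_j-\mathbb Ee_{j+1})=f(x)-f(c_1).$$

The coefficient $a_j(k_j,k_{j+1})$ equals $e_j-e_{j+1}$ if the pair is owned, and $0$ otherwise. The pair is owned whenever $A_1^l(x)\subset A_t^l(c^*)$ for both $l=j$ and $l=j+1$. Lemma 4(b), (3) and Cauchy–Schwarz therefore give
$$|f(x)-f(c_1)-\langle b,\Psi(x)\rangle|\le C\,\mathbb E\sum_j(\ell_j\sqrt L)^H\min\Big(1,\frac d{\ell_j\sqrt t}\Big)\le Cc_H(L/t)^{H/2}d^H.$$
Finally, $d^H\le D\rho(x,S)$. ∎

### A.2 Proof of Theorem 6

A given bit of $\sigma_j$ differs at $x$ and $x'$ with probability $\arccos(e^{-u^2})/\pi$, where $u=2^{j/H}|\iota(x)-\iota(x')|$. This probability is at most $u\le(2^jD\rho(x,x'))^{1/H}$. It is at least $1/4$ when $\rho(x,x')\ge2^{-j}$.

Fix $S=\{c_1,\ldots,c_n\}$. Call two strings *close* if they differ in at most $K$ bits. The label $c^j(\omega)$ is the first centre $c_i$ with $\sigma_j(c_i)$ close to $\omega$. Call a coordinate $(j,\omega,\omega')$ *owned* if, for some $c_i$, the strings $\omega,\omega'$ are close to $\sigma_j(c_i),\sigma_{j-1}(c_i)$ respectively. The owned coordinates span a space $U$ of dimension at most $n'=mn(M+1)^{2K}$.

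On an owned coordinate, let $\alpha_{j,\omega,\omega'}$ be $2^j[f(c^j(\omega))-f(c^{j-1}(\omega'))]$, truncated to $[-3,3]$. Set $\alpha=0$ elsewhere. Then $\alpha\in U$ and $|\alpha|^2\le9n'$.

Fix $x$ and a nearest centre $c^*$. Let $J$ be the first level at which $\sigma_j(x)$ and $\sigma_j(c^*)$ are not close, with $J=m+1$ if there is none. Put $z=M^HD\rho(x,S)$. A union bound over sets of $K$ bits, with $K\ge3H$, gives $\mathbb P(J=j)\le\min(1,2^jz)^3$ for $j\le m$. Hence
$$\mathbb E4^{-J}\le Cz^2+4^{-m}.$$
The nonzero coordinates of $\phi(x)$ at levels $j<J$ are owned, so $\operatorname{dist}(\phi(x),U)^2\le2\cdot4^{-J}$.

Let $E$ be the event that, for some $1\le j\le m$, a centre at distance at least $2^{-j}$ from $x$ has its level-$j$ string close to $\sigma_j(x)$. Hoeffding's inequality gives $\mathbb P(E)\le mne^{-M/32}\le2^{-m}$.

Outside $E$, the labels at levels $j<J$ lie within $2^{-j}$ of $x$. No truncation occurs at those levels, and their terms telescope. The remaining terms sum to at most $6\cdot2^{-J}$ in absolute value, so
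$$|f(x)-f(c_1)-\langle\alpha,\phi(x)\rangle|\le8\cdot2^{-J}.$$
On $E$, the left side is at most $4$.

Choose $a(H)\ge1$ so that $m^a\ge\max(4n'/n,M^{2H})$ for all $m\ge2$. Apply Lemma 7 conditionally on the strings, integrate in $x$, and optimise over $S$. ∎

## Appendix B. Excess risk and minimax rates

### B.1 Proof of Lemma 10

Take $N+1$ observations. Let $\Pi$ be the orthogonal projector of $\mathbb R^{N+1}$ onto the evaluation vectors of $\mathcal V$. Put $h_i=\Pi_{ii}$ and $F=(f^*(x_i))_i$. Let $\hat y_i$ be the untruncated prediction at $x_i$ made without observation $i$. By exchangeability, the risk is the expected average squared error of the truncated $\hat y_i$.

The fit made without observation $i$ remains a least-squares fit when $(x_i,\hat y_i)$ is added. So $(1-h_i)\hat y_i=\sum_{l\ne i}\Pi_{il}y_l$, that is,
$$(1-h_i)(\hat y_i-F_i)=(\Pi F-F)_i+\sum_{l\ne i}\Pi_{il}(y_l-F_l).$$
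We also have $\sum_{l\ne i}\Pi_{il}^2=h_i(1-h_i)$.

If $h_i\le1/2$, the mean squared error given the inputs is therefore at most $4(\Pi F-F)_i^2+2h_i$. If $h_i>1/2$, the squared error after truncation is at most $4\le8h_i$. Average over $i$, using $\sum_ih_i\le k$ and $\mathbb E|\Pi F-F|^2\le(N+1)\inf_{g\in\mathcal V}\|f^*-g\|_\mu^2$. ∎

### B.2 Proof of Proposition 3

Indicators of Voronoi cells give $2\Rightarrow3$, and Lemma 10 gives $3\Rightarrow1$. For $1\Rightarrow2$, we combine Assouad's lemma with the deletion of a centre, a standard device in quantisation theory (Graf and Luschgy, 2000).

Take centres $c_1,\ldots,c_m$ with Voronoi cells $V_i$, breaking ties by index. Let $d(x)$ be the smallest of the distances $\rho(x,c_i)$, and let $d(x)+g(x)$ be the second smallest. The gap $g$ is $2$-Lipschitz. For $x\in V_i$ and $y\in V_l$ with $i\ne l$,
$$g(x)+g(y)\le\rho(x,c_l)-\rho(x,c_i)+\rho(y,c_i)-\rho(y,c_l)\le2\rho(x,y).$$
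Hence $\frac12g\sum_i\theta_i\mathbb I_{V_i}\in\mathcal F$ for every $\theta\in[-1,1]^m$.

Put $E_i=\int_{V_i}g^2d\mu$. Choose $|\theta_i|$ so that the $i$-th piece has squared norm $\frac14\min(E_i,1/N)$, and let the signs vary. With responses in $\{\pm1\}$, changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $4/3$. Assouad's lemma gives
$$\sum_i\min(E_i,1/N)\le CR_N(\mu).$$

Assume that $\gamma$ is attainable. For large $m$, take $N=\lfloor\eta m^{2\gamma+1}\rfloor$ with a small fixed $\eta>0$, so that $CNR_N(\mu)\le m/2$. Then at least $m/2$ cells have $E_i\le1/N$. These cells satisfy $\sum E_i\le Bm^{-2\gamma}$, where $B$ depends neither on $m$ nor on the centres.

Deleting $c_i$ raises $\int d^2d\mu$ by $\int_{V_i}(g^2+2gd)\,d\mu$. Average over the cells just found, apply Cauchy–Schwarz, and let the centres approach optimality. This gives
$$Q_{m-1}^2-Q_m^2\le\frac2m\Big(Bm^{-2\gamma}+2\sqrt B\,m^{-\gamma}Q_m\Big).$$
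Sum over $m>n$, using $Q_m\le Q_n$ and $Q_m\to0$. We obtain $Q_n^2=O(n^{-2\gamma}+n^{-\gamma}Q_n)$, and so $Q_n=O(n^{-\gamma})$. ∎

## Appendix C. Lower bounds

In both proofs we draw a pair $(\mu,f)$ independently of $\mathcal G$. We write $g\in\mathcal G$ for an $L_2(\mu)$ projection of $f$, and put $\epsilon=\|f-g\|_\mu$. Note that $\|g\|_\mu\le\|f\|_\mu$. If $\mathbb E\epsilon\ge\epsilon_0$, then some realisation of $\mu$ has $\mathcal A(\mathcal G,\mu)\ge\epsilon_0^2$.

### C.1 Proof of Theorem 12

We use the noise operator on the cube, as in lower bounds for hashing (O'Donnell et al., 2014). Put $\lambda=P/n$, $k=\lfloor\log_2n\rfloor$ and $r=24\log\lambda/k$, with $r=\infty$ if $k=0$.

Suppose first that $r^{H/2}>1/8$. Then $(1+\log n/\log\lambda)^H\le C$. Take $\mu$ uniform on $2(P+1)$ basis vectors of $\ell_p$, and give $f$ independent values $\pm1/2$ there. These values extend to an element of $\mathcal F$. We get $\mathbb E\epsilon^2\ge1/8$, while $Q_n\le1$, which proves this case.

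Now suppose that $r^{H/2}\le1/8$, so that $r\le1/64$ and $k$ is large.

**The law.** Let $m=8k$, and identify $\mathbb F_2^m$ with $\{0,m^{-1/p}\}^m\subset\ell_p$. There, $\rho$ is the relative Hamming distance raised to the power $H/2$. Choose $v_1,\ldots,v_m\in\mathbb F_2^k$ such that $(v_l\cdot u)_{l\le m}$ has weight at least $m/4$ for every $u\ne0$. A random choice fails with probability at most $2^ke^{-m/8}<1$.

At most $(128e)^{k/16}\le2^{k-1}$ vectors are sums of at most $k/16$ of the $v_l$. Draw $a$ uniformly among the other vectors of $\mathbb F_2^k$, and draw $x_0$ uniformly from the cube. Set
$$c_u=x_0+(v_l\cdot u)_{l\le m},\qquad f(x)=\sum_{u\in\mathbb F_2^k}(-1)^{a\cdot u}\big(\tfrac14-\rho(x,c_u)\big)_+.$$
The centres are $1/2$-separated for $\rho$, so $f\in\mathcal F$ and $|f|\le1/4$.

Let $\nu_u$ be the law of $c_u$ after each bit is flipped independently with probability $r$. Let $\mu_0$ be uniform on the cube, and put $\mu=(1-r)2^{-k}\sum_u\nu_u+r\mu_0$. Then $Q_n^2\le r^H+r\le2r^H$.

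**The test.** Let $\Lambda(h)=2^{-k}\sum_u(-1)^{a\cdot u}\int h\,d\nu_u$. Since $f$ is Lipschitz, $\Lambda(f)\ge1/4-r^{H/2}\ge1/8$. For a Walsh character $\chi_I$,
$$\Lambda(\chi_I)=\chi_I(x_0)(1-2r)^{|I|}\,\mathbb I\Big\{\sum_{l\in I}v_l=a\Big\}.$$
The indicator vanishes if $|I|\le k/16$, and otherwise has mean at most $2^{1-k}$. Averaging over $x_0$ and then over $a$ gives $\mathbb E\Lambda(h)^2\le2^{1-k}e^{-rk/4}\|h\|_{\mu_0}^2$ for every fixed $h$.

Let $\|\Lambda\|$ be the norm of $\Lambda$ on $(\mathcal G,\|\cdot\|_{\mu_0})$. Summing over an orthonormal basis gives $\mathbb E\|\Lambda\|^2\le8\lambda^{-5}$. Since $\lambda\ge\max(4,k)$, this is at most $r/768$.

Finally, $\|g\|_{\mu_0}\le1/(4\sqrt r)$ and $|\Lambda(f-g)|\le2\epsilon$. Hence
$$2\,\mathbb E\epsilon\ge\frac18-\frac{\mathbb E\|\Lambda\|}{4\sqrt r}\ge\frac1{10}.$$
Some $\mu$ therefore has $\mathcal A(\mathcal G,\mu)\ge1/400\ge Q_n^2/(800r^H)$. In the present case $1/r\ge c(1+\log n/\log\lambda)$, which completes the proof. ∎

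### C.2 Proof of Proposition 13

We use the following consequence of the main theorem of Andoni, Krauthgamer and Razenshteyn (2018). *Suppose that the points of a finite-dimensional normed space admit random $b$-bit sketches that distinguish distance at most $r<1$ from distance at least $1$, with success probability at least $0.9$ for each pair. Then the space embeds linearly in $\ell_{3/4}$, with distortion bounded in terms of $b$ and $r$ only.*

**Lemma 14** *Let $Z$ be as in Proposition 13, and let $\delta,r\in(0,1)$. There are finitely many pairs $(u_i,z_i)$ with $\|u_i\|\le r$ and $\|z_i\|\ge1$, and a probability vector $(\pi_i)$, such that*
$$\sum_i\pi_i\big(\varphi(u_i)-\varphi(z_i)\big)<\delta$$
*for every real positive definite function $\varphi$ on the group $Z$ with $\varphi(0)=1$, continuous or not.*

**Proof** These functions form a convex set that is compact for pointwise convergence. If the conclusion fails, separation and compactness give one $\varphi$ with $\varphi(u)\ge\varphi(z)+\delta$ whenever $\|u\|\le r$ and $\|z\|\ge1$.

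The sign of a Gaussian process with covariance $\varphi(x-y)$ differs at $x$ and $y$ with probability $\arccos(\varphi(x-y))/\pi$. So $O(\delta^{-2})$ independent signs form a sketch. All finite-dimensional subspaces of $Z$ then embed in $\ell_{3/4}$ with a common distortion.

An ultrafilter limit of the normalised quasi-norms gives a homogeneous function $|\cdot|_*$ on $Z$, equivalent to the norm, such that $\exp(-|x|_*^{3/4})$ is positive definite. By the theorems of Bochner and Kolmogorov, this is the characteristic functional of a linear $3/4$-stable process $\zeta(x)$. Then $\|\zeta(x)\|_{L_{1/2}}=c|x|_*$, so $Z$ embeds in $L_{1/2}$, a contradiction. ∎

**A smoothing inequality.** Choose, in this order,
$$M=16P,\qquad\tau=2^{-M-2},\qquad\delta=\frac{\tau}{192M},\qquad T=\lceil1/\delta\rceil,$$
and then $r$ such that $(Tr)^{2s}=2^{-M-2T}$. Apply Lemma 14, and let $\Gamma\cong\mathbb Z^d$ be the group generated by the $u_i$ and $z_i$.

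For a character $\chi$ of $\Gamma$, put $Y=\sum_i\pi_i(1-\operatorname{Re}\chi(u_i))$. Extended by zero, $\operatorname{Re}\chi$ is positive definite on $Z$. The lemma thus gives $\sum_i\pi_i|1-\chi(z_i)|^2\le2(Y+\delta)$.

Let $\nu$ be the law of a sum of $T$ independent steps, each equal to $0$ with probability $1/2$ and to each of $\pm u_i$ with probability $\pi_i/4$. It is supported in the ball of radius $Tr$, and $\hat\nu(\chi)^2=(1-Y/2)^{2T}\le e^{-TY}$. Since $2(Y+\delta)e^{-TY}\le4\delta$, Plancherel's identity gives
$$\sum_{x\in\Gamma}\sum_i\pi_i\,|\nu*\Phi(x)-\nu*\Phi(x+z_i)|^2\le4\delta\sum_{x\in\Gamma}|\Phi(x)|^2\tag{4}$$
for every finitely supported function $\Phi$ from $\Gamma$ to a Euclidean space.

**The law.** Take a box $B\subset\Gamma$ so large that $B'=B+(\{0\}\cup\{z_i\}_i)+\operatorname{supp}\nu$ has at most $2|B|$ points. Draw independently:

- $y_1,\ldots,y_M$ uniformly from $B'$;
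- $x$ uniformly from $B$, and $i$ from $\pi$;
- $\xi_1,\ldots,\xi_T$ from $\nu$.

Let $\mu$ put mass $\tau/M$ at each $y_l$, and mass $(1-\tau)/(2T)$ at each $x+\xi_k$ and each $x+z_i+\xi_k$. Let $f(y)=(1-\|y-x\|)_+$, which belongs to $\mathcal F$.

The centres $x$ and $x+z_i$ give $Q_2^2\le\tau+2^{-M-2T}\le2^{-M-1}$. Adding the $y_l$ gives $Q_{M+2}^2\le2^{-M-2T}$. Also $Q_{M+2T}=0$. Hence $Q_n^2\le2^{-n}$ for all $n\ge2$.

**Control of the features.** Call $y\in B'$ *good* if $h(y)^2\le\sum_lh(y_l)^2$ for all $h\in\mathcal G$, and let $I$ be the indicator of the good set. Among any $M+1$ points, at most $2P$ have leverage above $1/2$, where the leverages are the $h_i$ of Appendix B.1. By exchangeability, a uniform point of $B'$ fails to be good with probability at most $2P/M$. The law of $x+\xi_k$ is at most twice the uniform law, so this point fails with probability at most $1/4$.

Functions of $\mathcal G$ that vanish at all the $y_l$ vanish on the good set. Modulo these, take a basis $(h_j)$ of $\mathcal G$ that is orthonormal for $\sum_lh(y_l)h'(y_l)$, and set $\Phi=(Ih_j)_j$. Then $\Phi$ is supported in $B'$, satisfies $|\Phi|\le1$, and is independent of $(x,i,\xi)$. Moreover,
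$$Ig=\langle\beta,\Phi\rangle\qquad\text{with}\qquad|\beta|^2=\sum_lg(y_l)^2\le M/\tau.$$

**The test.** Let $\Lambda(h)=\frac1T\sum_k[h(x+\xi_k)-h(x+z_i+\xi_k)]$. By (4) and the variance bound for an empirical mean,
$$\mathbb E|\Lambda(\Phi)|^2\le8\delta+4/T\le12\delta.$$
Therefore $\mathbb E|\Lambda(Ig)|\le\sqrt{12\delta M/\tau}=1/4$.

On the other hand, $f(x+\xi_k)\ge1-Tr$ and $0\le f(x+z_i+\xi_k)\le Tr$. So $\mathbb E\Lambda(If)\ge1-2Tr-1/4\ge1/2$. Finally, $|\Lambda(I(f-g))|\le2\epsilon/\sqrt{1-\tau}\le3\epsilon$. It follows that $\mathbb E\epsilon\ge1/12$, which proves Proposition 13. ∎
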